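# ON INVARIANT NEWTON METHODS IN SEMIDEFINITE AND SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nesterov-Todd (NT) direction is scale-invariant and primal-dual symmetric, and it is the Newton direction of a system that changes at every iteration. We ask whether Newton's method for one fixed system can have both invariances. We consider square $C^2$ systems for the central path that are nonsingular there and whose complementarity part does not depend on the problem data. Auxiliary variables and infeasible iterates are allowed. For matrices of order $n$, the Newton *directions* can have both invariances with $n(n-1)/2$ auxiliary variables and no fewer. For $n\ge3$, the damped Newton *iterates* cannot have both, however many variables are added. Among symmetric cones, invariant iterates are possible exactly for products of half-lines and second-order cones, and the least number of auxiliary variables is one for each second-order cone of dimension at least three. A system attaining this number yields the NT direction at one value of its auxiliary variables, and gives a short-step method with the usual iteration bound.

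**Key words.** semidefinite programming, second-order cone programming, Newton direction, scale invariance, primal-dual symmetry.

**AMS subject classifications.** 90C22, 90C51

## 1. Introduction.

We consider the semidefinite programming (SDP) problem and its dual,

$$\begin{array}{lll}(SDP)&\min\ C\bullet X&\text{s.t. } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\\ (SDD)&\max\ b^Ty&\text{s.t. } \sum_i y_iA_i+S=C,\quad S\succeq0,\end{array}$$

in symmetric matrices of order $n$. Their central path consists of the strictly feasible pairs with

$$XS=\nu I,\qquad \nu>0.\tag{1}$$

In linear programming (LP), the standard primal-dual method applies Newton's method to the fixed equations $x_is_i=\nu$. Its iterates are unaffected by a change of units, or by interchanging the two problems.

In SDP, (1) has $n^2$ equations where only $n(n+1)/2$ are wanted. Following Monteiro [11] and Zhang [19], one replaces it by $H_P(XS)=\nu I$, where $H_P(Z)$ is the symmetric part of $PZP^{-1}$. Todd, Toh, and Tütüncü [17] compared the resulting directions by their invariance properties. The choice $P=I$ of Alizadeh, Haeberly, and Overton [2] gives a fixed system, but is not scale-invariant. The Nesterov-Todd (NT) direction [13, 14] is both scale-invariant and primal-dual symmetric, and [17] shows that it is the Newton direction for $P=W^{-1/2}$, where $W\succ0$ solves $WSW=X$. However, this $P$ is held constant during the differentiation and replaced after the step.

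Can Newton's method for a single system have both invariances, as it does in LP? A fair version of the question must allow auxiliary variables, since a changing $P$ can be traded for them. Indeed, the NT direction is the Newton direction, at $K=0$, of the fixed system

$$XS+KW^{-1}=\nu I,\qquad K=-K^T,\quad W=W(X,S).\tag{2}$$

An NT iteration is thus a Newton step for (2) followed by resetting $K$ to zero. We want to know whether fewer auxiliary variables would do, and whether some other system makes the reset unnecessary.

We answer both questions for *centering systems*. These are square $C^2$ replacements for (1), with $k\ge0$ auxiliary variables, that do not involve the data and give nonsingular Newton equations on the central path. As in [17], iterates need not be feasible. A scaling or the primal-dual interchange may act on the auxiliary variables by any $C^2$ change of variables.

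- If the Newton directions are scale-invariant, and are either primal-dual symmetric or extend the LP direction, then $k\ge n(n-1)/2$ (Theorem 4.1). System (2) attains this bound. So under these conditions the number of equations in (1) cannot be reduced at all.
- If $n\ge3$, then for no $k$ are the damped Newton iterates both scale-invariant and primal-dual symmetric (Theorem 4.3).
- For second-order cone programming such a system does exist, with one auxiliary scalar per cone (Theorem 5.1). Started near the central path of a problem with $r$ blocks, full Newton steps reduce the duality gap by a factor $\epsilon$ in $O(\sqrt r\,\ln(1/\epsilon))$ iterations (Theorem 5.2). No other symmetric cones have such a system, and the number of auxiliary variables is minimal (Theorem 5.3).

The proofs show that invariance forces the equations to transform under a linear representation of the scaling group. The bounds then come from counting weights, and the impossibility from comparing two traces.

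The closest earlier work is [17] and Todd's comparison of twenty directions [16], which check such properties one direction at a time. Tunçel [18] studies the two invariances on general cones. Skew-symmetric auxiliary unknowns appear in the Newton equations of Kojima, Shindoh, and Hara [10], and the direction of Helmberg et al. [9] is obtained by discarding one. System (2) is in the same spirit. Monteiro and Tsuchiya [12] give further fixed systems. Hauser [8] interprets the NT direction as a Newton direction through a transformation of the feasible region, which depends on the data. Permenter [15] obtains a scale-invariant, primal-dual symmetric Newton method on every symmetric cone by stepping along geodesics instead of lines. These last two constructions lie outside our class, and Theorem 4.3 shows that some such departure is needed. We know of no earlier results on the number of auxiliary variables.

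Section 2 gives the definitions and treats (2). Section 3 derives the linear transformation laws. Section 4 contains the results for SDP, and Section 5 those for second-order and general symmetric cones. An appendix lists the facts we use about representations.

We write $\mathbb S$ for the space of symmetric matrices of order $n$, and $N:=\dim\mathbb S$. The null space and range of a linear map are $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$. Representations are real, finite-dimensional, and continuous. The parameter $\nu>0$ is fixed except in Subsection 5.2.

## 2. Centering systems and their invariance properties.

**2.1. Centering systems.** The linear constraints confine $(X,S)$ to an affine space

$$\mathcal F=(\bar X+L)\times(C+L^\perp),$$

where $L$ is the subspace of $\mathbb S$ orthogonal to the $A_i$. We call any affine space of this form a *problem*. Put $V:=\mathbb S\times\mathbb S\times\mathbb R^k$ and $E:=\mathbb R^{N+k}$. For $z=(X,S,u)\in V$, let $\pi z:=(X,S)$.

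DEFINITION 2.1. *A centering system with $k$ auxiliary variables is a $C^2$ map $\Phi$ from an open subset of $V$ to $E$, with zero set $\mathcal C$, such that*

*(i) $\pi$ maps $\mathcal C$ bijectively onto $\{(X,\nu X^{-1}):X\succ0\}$; and*

*(ii) for each $z\in\mathcal C$, $\Phi'(z)$ is onto and $\pi$ is one-to-one on $\mathcal N(\Phi'(z))$.*

The same $\Phi$ serves all problems. The *Newton direction* $\Delta(z,\mathcal F)=(\Delta X,\Delta S,\Delta u)$ solves the square system

$$\Phi'(z)\Delta=-\Phi(z),\qquad \pi(z+\Delta)\in\mathcal F.\tag{3}$$

Call $z$ *regular* if $\Delta X\bullet\Delta S<0$ for every nonzero $\Delta\in\mathcal N(\Phi'(z))$. The regular points form an open set. At such a point (3) is nonsingular for every problem, and in particular $\Phi'(z)$ is onto.

Given (i), condition (ii) says just that (3) is nonsingular on $\mathcal C$. It is clearly necessary for this. Conversely, (i), (ii), and the implicit function theorem make $\pi$ a diffeomorphism from $\mathcal C$ onto the set in (i). Hence $\mathcal C$ is connected and

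$$\pi\,\mathcal N(\Phi'(z))=\{(Z,-\nu X^{-1}ZX^{-1}):Z\in\mathbb S\}\qquad(z\in\mathcal C),\tag{4}$$

so all points of $\mathcal C$ are regular.

**2.2. Invariant directions and invariant iterates.** The scalings and the primal-dual interchange are

$$g_U(X,S):=(UXU^T,\,U^{-T}SU^{-1}),\qquad \theta(X,S):=(S,X),$$

where $U$ is invertible. They take problems to problems and preserve (1), and $\theta g_U\theta=g_{U^{-T}}$. A *lift* of such a map $g$ is a $C^2$ diffeomorphism $T$ with $\pi T=g\pi$ between two neighborhoods of $\mathcal C$ consisting of regular points.

DEFINITION 2.2. *The directions of $\Phi$ are $g$-invariant if some lift $T$ of $g$ satisfies*

$$\Delta(Tz,g\mathcal F)=T'(z)\,\Delta(z,\mathcal F)\tag{5}$$

*for all $z$ in its domain and all problems $\mathcal F$. The iterates of $\Phi$ are $g$-invariant if some lift satisfies*

$$T\big(z+\alpha\Delta(z,\mathcal F)\big)=Tz+\alpha\Delta(Tz,g\mathcal F)\tag{6}$$

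*for all such $z$ and $\mathcal F$ and all sufficiently small step lengths $\alpha\ge0$.*

*Scale invariance* means $g_U$-invariance for all $U$, and *primal-dual symmetry* means $\theta$-invariance. No compatibility between the lifts of different maps is required.

Differentiating (6) in $\alpha$ gives (5). For $k=0$ the two conditions coincide and reduce to those of [17]. If $\Phi\circ T=B\Phi$ for a constant invertible matrix $B$, then (5) holds by the chain rule. If in addition $T$ is affine, then (6) holds.

We say that $\Phi$ *extends LP* if there is an affine subspace $\mathcal D$ of $V$ with the following two properties. First, $\pi\mathcal D$ is the space of pairs of diagonal matrices, and $\mathcal D$ contains the points of $\mathcal C$ with diagonal $X$. Second, if $z\in\mathcal D$ is near $\mathcal C$ and $C$ and the $A_i$ are diagonal, then $z+\Delta\in\mathcal D$ and

$$\Delta X\,S+X\,\Delta S=\nu I-XS.\tag{7}$$

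Definitions 2.1 and 2.2 make sense for any symmetric cone [5]. Then $\mathbb S$ is its Euclidean Jordan algebra, $I$ is the identity, and $X^{-1}ZX^{-1}$ is read as a quadratic representation. A scaling is a map $(X,S)\mapsto(GX,(G^*)^{-1}S)$ with $G$ a linear automorphism of the cone. We use the trace inner product, except that on second-order cones we use the customary $x^Ts$, which is half of it. Section 3 and Lemma 4.2 hold in this generality with the proofs given.

**2.3. The NT direction from a fixed system.** We use the following form of [17, Theorem 3.5]: for $P=W^{-1/2}$, the feasibility equations together with

$$H_P(\Delta X\,S+X\,\Delta S)=\nu I-H_P(XS)\tag{8}$$

have the NT direction as their unique solution.

PROPOSITION 2.3. *The map $\Phi(X,S,K):=XS+KW^{-1}-\nu I$, with $K$ skew-symmetric, is a centering system with $k=n(n-1)/2$. At $K=0$ the $(X,S)$-part of its Newton direction is the NT direction. Its iterates are scale-invariant, its directions are primal-dual symmetric, and it extends LP.*

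*Proof.* Let $P:=W^{-1/2}$ and $D:=PXP=P^{-1}SP^{-1}$. Then

$$P\Phi P^{-1}=(D^2-\nu I)+PKP$$

is a splitting into symmetric and skew-symmetric parts. So $\Phi=0$ exactly when $K=0$ and (1) holds.

At $K=0$ the Newton equation is $\Delta X\,S+X\,\Delta S+\Delta K\,W^{-1}=\nu I-XS$. After the same similarity, its symmetric part is (8) and its skew-symmetric part determines $\Delta K$. This proves (ii) and identifies the direction.

Under $g_U$, the matrix $W$ becomes $UWU^T$, so the linear lift $K\mapsto UKU^T$ takes $\Phi$ to $U\Phi U^{-1}$. Under $\theta$, it becomes $W^{-1}$, so the lift $K\mapsto-W^{-1}KW^{-1}$ takes $\Phi$ to $\Phi^T$. Finally, let $\mathcal D$ consist of the diagonal pairs with $K=0$. For diagonal data, the LP direction with $\Delta K=0$ solves (3) there. □

The lift of $\theta$ in this proof is not affine. We will see that for $n\ge3$ this defect cannot be repaired.

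## 3. Invariance and linear transformation laws.

We now show that the sufficient conditions noted after Definition 2.2 are also necessary, to first order along $\mathcal C$.

LEMMA 3.1. *Let $\Psi$ be a $C^1$ map of constant rank on an open subset of an affine space. If $\Psi$ is constant on a connected set $\mathcal M$, then $\mathcal R(\Psi'(z))$ is the same for all $z\in\mathcal M$.*

*Proof.* By the rank theorem, each point has a neighborhood whose image is a manifold with tangent space $\mathcal R(\Psi'(z))$ at $\Psi(z)$. So the range is locally constant on $\mathcal M$. □

For $z\in\mathcal C$, write $gz$ for the point of $\mathcal C$ lying over $g\pi z$.

THEOREM 3.2. *If a lift $T$ of $g$ satisfies (5), then there is a constant invertible matrix $B$ with*

$$\Phi'(gz)\,T'(z)=B\,\Phi'(z)\qquad\text{for all }z\in\mathcal C.\tag{9}$$

*If $T$ satisfies (6), then $T'(z)$ is also constant on $\mathcal C$.*

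*Proof.* Let $\mathcal S(z):=\{\Delta:\Phi'(z)\Delta=-\Phi(z)\}$. Each $\Delta\in\mathcal S(z)$ is the Newton direction for any problem passing through $\pi(z+\Delta)$. So (5) shows that $T'(z)$ maps $\mathcal S(z)$ into $\mathcal S(Tz)$. Taking $\Delta=0$ gives $Tz=gz$ for $z\in\mathcal C$.

Taking differences shows that $T'(z)$ maps $\mathcal N(\Phi'(z))$ into $\mathcal N(\Phi'(Tz))$. Therefore $\Psi:=(\Phi,\Phi\circ T)$ has constant rank $N+k$, and $\mathcal R(\Psi'(z))$ is the graph of a linear map $B(z)$ with $\Phi'(Tz)T'(z)=B(z)\Phi'(z)$. The left-hand side is onto, so $B(z)$ is invertible. By Lemma 3.1 it is constant on $\mathcal C$.

Now assume (6). Differentiating twice in $\alpha$ gives $T''(z)[\Delta,\Delta]=0$ for all $\Delta\in\mathcal S(z)$. Fix $z\in\mathcal C$ and $\xi\in V$, and let $z_\eta:=z-\eta\xi$. As $\eta\to0$,

$$\Phi(z_\eta)+\eta\,\Phi'(z_\eta)\xi=o(\eta),$$

and $\Phi'(z_\eta)$ has a bounded right inverse. Hence $\mathcal S(z_\eta)$ contains a vector $\eta\xi+o(\eta)$. Dividing by $\eta^2$ and passing to the limit, we get $T''(z)[\xi,\xi]=0$. Thus $T''$ vanishes on the connected manifold $\mathcal C$, and $T'$ is constant there. □

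*Remark.* It is enough to assume (5) for feasible points, those with $\pi z\in\mathcal F$. The feasible directions at $z$ are the zeros of the strictly concave function $\Delta X\bullet\Delta S$ on $\mathcal S(z)$. Unless there is only one, they form an ellipsoid that affinely spans $\mathcal S(z)$, and (5) follows at $z$ for all problems.

If there is only one, the feasible directions for $L=\{0\}$ and $L=\mathbb S$ agree, so the former has $\Delta S=0$. But this $\Delta S$ is a $C^1$ function of $z$ whose partial derivative in $S$ is minus the identity on $\mathcal C$. Near $\mathcal C$ its zero set is therefore nowhere dense, and (5) follows there by continuity. For affine lifts (5) and (6) are equivalent, so the remark then applies to (6) as well.

## 4. Semidefinite programming.

Throughout this section $X_0:=\sqrt\nu\,I$, and $z_0$ is the point of $\mathcal C$ over $(X_0,X_0)$.

**4.1. The number of auxiliary variables.** We first show that (2) is as small as possible.

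THEOREM 4.1. *Let $n\ge2$, and let $\Phi$ be a centering system with $k$ auxiliary variables whose directions are scale-invariant. Suppose that (a) its directions are primal-dual symmetric, or (b) it extends LP. Then $k\ge n(n-1)/2$.*

*Proof.* We begin by constructing a representation. Given $v\in E$ and $X\succ0$, let $z$ be the point of $\mathcal C$ over $(X,S)=(X,\nu X^{-1})$. Choose $\Delta$ with $\Phi'(z)\Delta=v$, and put

$$f_v(X):=\Delta X\,S+X\,\Delta S.$$

By (4), this does not depend on the choice of $\Delta$. The continuous functions $f_v$ form a space $\mathcal E$ of dimension at most $N+k$. It suffices to prove $\dim\mathcal E\ge n^2$.

For matrix-valued functions $f$, define

$$(U\cdot f)(X):=U f(U^{-1}XU^{-T})\,U^{-1},\qquad(\theta f)(X):=f(\nu X^{-1})^T.$$

The first formula is a group action, $\theta^2=1$, and $\theta U\theta=U^{-T}$. Since $\pi T'(z)=g\pi$, equation (9) for $g_U$ says that $U\cdot f_v=f_{Bv}$. So $\mathcal E$ is a representation of $SL_n(\mathbb R)$; it is continuous because point evaluations span its dual. In case (a), equation (9) for $\theta$ shows in the same way that $\theta$ preserves $\mathcal E$.

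The evaluation $\mathrm{ev}(f):=f(X_0)$ takes $f_v$ to $\sqrt\nu\,(\Delta X+\Delta S)$. Hence it maps $\mathcal E$ onto $\mathbb S$, and

$$\mathrm{ev}(Q\cdot f)=Q\,\mathrm{ev}(f)\,Q^T\quad(Q\text{ orthogonal}),\qquad \mathrm{ev}(\theta f)=\mathrm{ev}(f).\tag{10}$$

*Case (a).* We claim that $\mathcal E$ has at least $n(n-1)$ nonzero weights. By Properties 2 and 3 of the appendix, the set of weights is closed under permutations and negation. Rotation through $\phi$ in the first two coordinates has the eigenvalue $e^{2i\phi}$ on $\mathbb S$, and hence on $\mathcal E$ by (10). By Property 4 there is a weight $\lambda$ with $\lambda_1-\lambda_2=2$. We normalize it so that $\lambda_1=1$ and $\lambda_2=-1$. For $n=2$, the weights $\pm\lambda$ prove the claim.

Let $n\ge3$. By Property 2, $\lambda':=(0,0,\lambda_3,\dots,\lambda_n)$ is also a weight. If $\lambda$ or $\lambda'$ has at least three distinct entries, its permutations give at least $n(n-1)$ nonzero weights. Otherwise $\lambda_3=\dots=\lambda_n=\pm1$. Up to sign and permutation, $\lambda$ and $\lambda'$ are then $2e_1$ and $e_1+e_2$ modulo $(1,\dots,1)$. So all the vectors $\pm(e_i+e_j)$, $i\le j$, are weights. They give $n(n+1)$ distinct nonzero weights if $n\ne4$, and 14 if $n=4$. This proves the claim.

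From each pair of opposite nonzero weights choose one, and a nonzero $f$ of that weight. The functions $f-\theta f$ are linearly independent, and by (10) they lie in $\mathcal N(\mathrm{ev})$. Hence $\dim\mathcal E\ge N+n(n-1)/2=n^2$.

*Case (b).* Let $\Psi$ be the restriction of $z\mapsto(\Phi(z),XS)$ to the points of $\mathcal D$ near $\mathcal C$. By regularity, a null vector of $\Psi'(z)$ is determined by its component $\Delta X$, which is diagonal. Conversely, take $A_i=e_ie_i^T$, $i=1,\dots,n$, and vary $b$. By (7), differences of the resulting Newton directions are null vectors of $\Psi'(z)$, and they realize every diagonal $\Delta X$. So $\Psi'$ has constant nullity $n$.

By Lemma 3.1, the range of $\Psi'$ is constant on $\mathcal C\cap\mathcal D$. At $z_0$ this range contains a vector $(v_i,e_ie_i^T)$ for each $i$. It follows that $f_{v_i}(X)=e_ie_i^T$ for every diagonal $X\succ0$. In particular, $\mathrm{ev}(U\cdot f_{v_i})=e_ie_i^T$ for every diagonal $U\in SL_n(\mathbb R)$.

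Distinct characters are linearly independent, so the component $h_i$ of $f_{v_i}$ of weight zero has $\mathrm{ev}(h_i)=e_ie_i^T$. The zero weight space therefore has dimension at least $n$. For $j\ne i$, (10) shows that $h_i$ is moved by a quarter turn in coordinates $i,j$. By Property 5, $e_i-e_j$ is a weight. Hence $\dim\mathcal E\ge n+n(n-1)=n^2$. □

**4.2. Invariant iterates.** When the iterates are invariant, the variables as well as the equations give rise to a representation. We state this for a general symmetric cone, since we need it again in Section 5.

Let $\rho$ be a continuous homomorphism from $SL_2(\mathbb R)^q$ to the automorphism group of the cone. Assume that $\rho(U^T)=\rho(U)^*$, and that $\rho(Q)I=I$ for $Q\in SO(2)^q$. Put

$$\Gamma:=SL_2(\mathbb R)^q\rtimes\{1,\theta\},\qquad\Gamma_0:=SO(2)^q\times\{1,\theta\},$$

where $\theta U\theta=U^{-T}$ in each factor. Then $\Gamma$ acts on pairs $(X,S)$ through the scalings by $\rho(U)$ and the interchange, and $\Gamma_0$ fixes $(X_0,X_0)$. Let $\mathbb S^{\rm even}$ and $\mathbb S^{\rm odd}$ denote $\mathbb S$ as a representation of $\Gamma_0$, with rotations acting by $\rho$, and with $\theta$ acting as $1$ and $-1$ respectively.

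LEMMA 4.2. *Suppose the iterates of a centering system with $k$ auxiliary variables are invariant under $\theta$ and the scalings by $\rho(U)$. Then there are representations $\tilde V$ and $\tilde E$ of $\Gamma$ such that, as representations of $\Gamma_0$,*

$$\tilde V\cong\mathbb S^{\rm odd}\oplus\tilde E,\qquad\tilde E\cong\mathbb S^{\rm even}\oplus Y,\qquad\dim Y\le k.\tag{11}$$

*Proof.* Let $\mathcal G$ be the set of triples $(g,M,B)\in\Gamma\times GL(V)\times GL(E)$ with

$$\pi M=g\pi,\qquad\Phi'(gz)M=B\,\Phi'(z)\quad\text{for all }z\in\mathcal C.$$

This is a closed subgroup, and it acts linearly on $V$ and $E$. By Theorem 3.2 it projects onto $\Gamma$. If $\mathcal Z$ is the kernel of the projection, then $\mathcal G/\mathcal Z\cong\Gamma$ as Lie groups. Let $\mathcal G_0$ be the preimage of $\Gamma_0$.

The surjection $\Phi'(z_0):V\to E$ commutes with $\mathcal G_0$. By (4), $\pi$ identifies its null space with $\{(Z,-Z)\}\cong\mathbb S^{\rm odd}$. The map $\Delta\mapsto\Delta X+\Delta S$ from $V$ onto $\mathbb S^{\rm even}$ also commutes with $\mathcal G_0$, and it vanishes on that null space. We thus have exact sequences of $\mathcal G_0$-representations

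$$0\to\mathbb S^{\rm odd}\to V\to E\to0,\qquad0\to Y_0\to E\to\mathbb S^{\rm even}\to0,\tag{12}$$

with $\dim Y_0=k$. The group $\mathcal Z$ acts trivially on $\mathbb S^{\rm odd}$ and $\mathbb S^{\rm even}$.

It remains to remove $\mathcal Z$, which reflects the nonuniqueness of lifts. Let $\tilde V$ and $\tilde E$ be the direct sums of those $\mathcal G$-composition factors of $V$ and $E$ on which $\mathcal Z$ acts trivially. These are representations of $\Gamma$. By Property 6, the discarded factors have no $\mathcal G_0$-composition factor on which $\mathcal Z$ acts trivially. So the $\mathcal G_0$-composition factors of $\tilde V$ and $\tilde E$ are exactly the $\mathcal Z$-trivial ones of $V$ and $E$. A representation of the compact group $\Gamma_0$ is the direct sum of its composition factors, and hence (12) gives (11). □

THEOREM 4.3. *If $n\ge3$, no centering system, with any number of auxiliary variables, has iterates that are both scale-invariant and primal-dual symmetric. This remains true if the only scalings considered are those by $U\oplus I_{n-2}$ with $U\in SL_2(\mathbb R)$.*

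*Proof.* Suppose there is such a system. Apply Lemma 4.2 with $q=1$ and

$$\rho(U)X:=(U\oplus I)X(U\oplus I)^T,\tag{13}$$

and let $\varepsilon:=-I_2\in SO(2)$.

In any representation of $\Gamma$, both $\theta$ and $\theta\varepsilon$ map the space of weight $\lambda$ to that of weight $-\lambda$. Only the zero weight space contributes to their traces, and there $\varepsilon$ is the identity. So $\theta$ and $\theta\varepsilon$ have equal traces on $\tilde V$, and also on $\tilde E$. By (11), they have equal traces on $\mathbb S^{\rm odd}$. That is,

$$\operatorname{Tr}\rho(\varepsilon)=N.\tag{14}$$

But $\rho(\varepsilon)$ changes the signs of the entries $x_{ij}$ with $i\le2<j$ and fixes the other independent entries. Its trace is $N-4(n-2)$, a contradiction. □

Table 1 shows three systems. Its negative entries follow from Theorems 4.1 and 4.3.

| System | $k$ | Scale invariance | Primal-dual symmetry | Extends LP |
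|---|---|---|---|---|
| $XS+SX=2\nu I$ | 0 | no | iterates | yes |
| $X=\nu S^{-1}$ | 0 | iterates | no | no |
| $XS+KW^{-1}=\nu I$ | $n(n-1)/2$ | iterates | directions only | yes |

TABLE 1. *Invariance of three centering systems for $n\ge3$.*

The diagonal scalings of LP alone cause no obstruction. To see this, let $P$ be diagonal with entries $(s_{ii}/x_{ii})^{1/4}$. Then $H_P(XS)-\nu I$ is unchanged by $\theta$ and by positive diagonal scalings. It is a centering system, because $H_P(Z)=0$ forces $Z=0$ whenever $Z$ is similar to a symmetric matrix.

## 5. Second-order cone programming.

Equation (14) is no contradiction when $n=2$. The positive semidefinite cone is then a second-order cone, and we now construct an invariant system for all such cones.

**5.1. An invariant centering system.** Consider a product of $r$ blocks, each a half-line or a second-order cone $\{x=(x_0,\bar x):x_0\ge\|\bar x\|\}$ of dimension at least three; see [1]. We work in one block and omit its index. Put

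$$J:=\mathrm{Diag}(1,-1,\dots,-1),\qquad\langle a,c\rangle:=a^TJc,$$

and write $|x|:=\langle x,x\rangle^{1/2}$ for $x$ in the cone. The central path condition is $s=\nu Jx/|x|^2$. The NT direction satisfies

$$\Delta x+H\Delta s=\nu Js/|s|^2-x,\tag{15}$$

where $H=2\tilde w\tilde w^T-|\tilde w|^2J$ and $\tilde w$ is the unique interior point for which $Hs=x$ [13, 14].

For a half-line we use the equation $xs=\nu$. For a second-order cone we introduce one scalar $t$ and set

$$\hat x:=e^tx,\qquad\hat s:=e^{-t}Js,\qquad w:=\tfrac12(\hat x+\hat s),\qquad v:=\tfrac12(\hat x-\hat s).$$

Our equations for the block are

$$|w|\,v=0,\qquad x^Ts-\nu=0.\tag{16}$$

At a solution, $s=e^{2t}Jx$. Thus $e^{2t}$ plays the role of the multiplier of $x^TJx\ge0$ in nonlinear programming treatments of the cone, such as [3].

THEOREM 5.1. *These equations form a centering system whose iterates are scale-invariant and primal-dual symmetric. For all interior $x,s$ and all $t$, eliminating $\Delta t$ leaves an equation for $\Delta x+H\Delta s$ in which $H$ is symmetric, positive definite, and independent of $\nu$. In particular, the Newton direction is unique. If $e^{2t}=|s|/|x|$ in every second-order block, its $(x,s)$-part is the NT direction.*

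*Proof.* The claims are standard for half-lines. Equations (16) hold exactly when $e^{2t}=\nu/|x|^2$ and $s=\nu Jx/|x|^2$, which gives (i).

An automorphism of a block has the form $\gamma\Lambda$, with $\gamma>0$ and $\Lambda^TJ\Lambda=J$. If we lift it by $t\mapsto t-\ln\gamma$, then $(w,v)$ becomes $(\Lambda w,\Lambda v)$. If we lift $\theta$ by $t\mapsto-t$, then $(w,v)$ becomes $(Jw,-Jv)$. Permutations of equal blocks lift to permutations of the $t$'s. All these lifts are affine and multiply the equations by constant matrices, so (6) holds wherever the directions are unique.

To compute the direction, put

$$\Delta\hat x:=e^t\Delta x,\quad\Delta\hat s:=e^{-t}J\Delta s,\quad a:=\tfrac12(\Delta\hat x+\Delta\hat s),\quad c:=\tfrac12(\Delta\hat x-\Delta\hat s),\quad\tau:=\Delta t.$$

The derivatives of $w$ and $v$ along the direction are $\dot w=a+\tau v$ and $\dot v=c+\tau w$. Let $\beta:=\langle w,\dot w\rangle/|w|^2$. Since $x^Ts=|w|^2-\langle v,v\rangle$, the Newton equations are

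$$\dot v=-(1+\beta)v,\qquad2\beta|w|^2-2\langle v,\dot v\rangle=\nu-x^Ts.$$

Substituting the first into the second gives $(2\beta+1)h=\nu$, where

$$h:=|w|^2+\langle v,v\rangle=\tfrac12(|\hat x|^2+|\hat s|^2)>0.$$

With $\kappa:=(1+\nu/h)/2$, the Newton equations are therefore equivalent to

$$c+\tau w=-\kappa v,\qquad2\langle w,a\rangle-2\langle v,c\rangle=\nu-x^Ts.\tag{17}$$

The homogeneous form of (17) says that $\Delta\hat x=\Delta\hat s-2\tau w$ and $\tau=\langle w,\Delta\hat s\rangle/\langle w,\hat s\rangle$. This gives $\Delta x+H\Delta s=0$, where

$$H:=e^{-2t}\Big(\frac{2ww^T}{\langle w,\hat s\rangle}-J\Big).$$

Transforming $w$ to a multiple of $e_0:=(1,0,\dots,0)$ shows that $H\succ0$ if $0<\langle w,\hat s\rangle<2|w|^2$. This condition holds because $2|w|^2=\langle w,\hat x\rangle+\langle w,\hat s\rangle$ and both terms are positive. So all points are regular, which also gives (ii).

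One solution of (17) is $\tau=0$, $a=(\kappa-1)w$, $c=-\kappa v$. Suppose $e^{2t}=|s|/|x|$. Then $h=|\hat s|^2$ and $\langle w,\hat x\rangle=\langle w,\hat s\rangle=|w|^2$. Inserting this solution, we find

$$\Delta x+H\Delta s=e^{-t}\big(2(\kappa-1)w-2\kappa v\big)=e^{-t}(\nu\hat s/h-\hat x)=\nu Js/|s|^2-x.$$

Moreover, $H=2\tilde w\tilde w^T-|\tilde w|^2J$ for $\tilde w:=e^{-t}w/|w|$, and $Hs=e^{-t}(2w-\hat s)=x$. This is (15). □

**5.2. A short-step algorithm.** We next show that $t$ never needs to be reset. For block $i$ define

$$\delta_i^2:=\frac{\|v\|_w^2}{\nu}+\Big(\frac{x^Ts}{\nu}-1\Big)^2,\qquad\|v\|_w^2:=\frac{2\langle v,w\rangle^2}{|w|^2}-\langle v,v\rangle,$$

omitting the first term of $\delta_i^2$ for a half-line. The norm $\|\cdot\|_w$ is the Euclidean norm when $w$ is a multiple of $e_0$. The quantity $\delta:=(\sum_i\delta_i^2)^{1/2}$ is unchanged by the lifts above, and it vanishes exactly on $\mathcal C$.

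THEOREM 5.2. *There is an absolute constant $\bar\delta\in(0,1)$ with the following property. Start with $(x,s)$ strictly feasible and $\delta\le\bar\delta$. In each iteration take a full Newton step in $(x,s,t)$, and then multiply $\nu$ by $1-\bar\delta/(4\sqrt r)$. Then all iterates are strictly feasible with $\delta\le\bar\delta$, and a step with parameter $\nu$ produces the duality gap $r\nu$.*

*Proof.* All constants in $O(\cdot)$ are absolute, and $\bar\delta$ is taken small. By homogeneity we may assume $\nu=1$. By invariance we may assume that $t=0$ and $w=\omega e_0$ in each block. A half-line is scaled so that $v=0$. It then satisfies (17) if we define $\tau$ by the first equation there, so it needs no separate treatment.

In block $i$ we have $\|v\|\le\delta_i$, $\omega=1+O(\delta_i)$, and $\kappa=1+O(\delta_i)$. Equations (17) read

$$\bar c=-\kappa\bar v,\qquad c_0+\tau\omega=-\kappa v_0,\qquad2\omega a_0=1-x^Ts+2v_0c_0-2\bar v^T\bar c.$$

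Hence $|a_0|+\|\bar c\|=O(\delta_i(1+|c_0|))$. By feasibility, the numbers $\Delta x^T\Delta s=\langle a,a\rangle-\langle c,c\rangle$ sum to zero over the blocks. Therefore

$$\sigma:=\sum_i(\|\bar a\|^2+c_0^2)=\sum_i(a_0^2+\|\bar c\|^2)=O(\delta^2(1+\sigma)),$$

so that $\sigma=O(\delta^2)$. With $\eta_i:=\|a\|+\|c\|+\delta_i$, we obtain $\sum_i\eta_i^2=O(\delta^2)$ and $\tau=O(\eta_i)$.

The new $x$ and $s$ are both $e_0+O(\eta_i)$, so they are interior. The new $w$ is also $e_0+O(\eta_i)$, and by (17) the new $v$ is

$$(v+c)\cosh\tau+(w+a)\sinh\tau=(1-\kappa)v+O(\eta_i^2)=O(\eta_i^2).$$

The new value of $x^Ts$ is $1+\Delta x^T\Delta s=1+O(\eta_i^2)$, and these values sum to $r$. Thus the new $\delta$ is $O(\sum_i\eta_i^2)=O(\delta^2)$, which is at most $\bar\delta/4$. After $\nu$ is reduced, the triangle inequality gives

$$\delta\le\frac{\bar\delta/4+\bar\delta/4}{1-\bar\delta/4}\le\bar\delta.\qquad\square$$

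The resulting bound of $O(\sqrt r\,\ln(1/\epsilon))$ iterations matches that of the short-step NT method [14].

**5.3. General symmetric cones.** Every symmetric cone is a product of irreducible ones [5]. These are the half-line, the second-order cones of dimension at least three (rank two), and the cones of rank $n\ge3$. The last consist of the positive semidefinite Hermitian matrices over the reals, the complex numbers, the quaternions or, for $n=3$, the octonions.

THEOREM 5.3. *A symmetric cone has a centering system with scale-invariant and primal-dual symmetric iterates if and only if all its irreducible factors have rank at most two. In that case the least possible number of auxiliary variables is the number of factors of rank two.*

*Proof.* Suppose some factor has rank at least three. Let $\rho$ act by (13) on this factor and trivially on the others. Each $\rho(U)$ is an automorphism, even in the octonion case: $U$ is a product of real symmetric matrices, and for those (13) is a quadratic representation. If an invariant system existed, the proof of Theorem 4.3 would give (14). This is impossible, since $\rho(\varepsilon)$ is an involution other than the identity.

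Now suppose there are $q$ factors of rank two and none of higher rank. Theorem 5.1 gives a system with $k=q$. For the lower bound, let the $j$th copy of $SL_2(\mathbb R)$ act on the $j$th of these factors by congruence on

$$\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix},$$

fixing the other coordinates. Apply Lemma 4.2.

The rotations in each copy act nontrivially on $\mathbb S^{\rm even}$, and hence on $\tilde E$. So for each $j$, $\tilde E$ has a joint weight $\lambda\in\mathbb Z^q$ with $\lambda_j\ne0$. Changing the sign of $\lambda_j$ gives another weight. Hence the weights span $\mathbb R^q$, and there are at least $q$ pairs of opposite nonzero weights. The spaces in each pair are exchanged by $\theta$, so $-1$ is an eigenvalue of $\theta$ on $\tilde E$ with multiplicity at least $q$. Since $\theta$ is the identity on $\mathbb S^{\rm even}$, (11) gives $k\ge\dim Y\ge q$. □

**Remarks.**

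- Fawzi [6] proved that the $3\times3$ positive semidefinite cone is not a linear image of an affine slice of any finite product of second-order cones. So Theorem 4.3 cannot be avoided by such a reformulation.
- Our negative results say nothing about nonsquare systems, data-dependent complementarity equations, or curved updates. For (16) we have proved only a short-step bound, and we have not tested it numerically.

## Appendix.

We list the standard facts used above. In Properties 1–5, $R$ is a representation of $SL_n(\mathbb R)$; see [7].

1. $R$ is the direct sum of weight spaces $R_\lambda$, with $\lambda\in\mathbb Z^n$ taken modulo $(1,\dots,1)$. A matrix $\mathrm{Diag}(d)\in SL_n(\mathbb R)$ acts on $R_\lambda$ as the scalar $\prod_id_i^{\lambda_i}$. For $n=2$ we identify $\lambda$ with the integer $\lambda_1-\lambda_2$. A representation of $SL_2(\mathbb R)^q$ thus has joint weights in $\mathbb Z^q$.
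2. The set of weights is closed under permutations. For $SL_2(\mathbb R)^q$, this means that it is closed under a sign change in each coordinate. If $\lambda$ is a weight of $R$ and $\lambda_i>\lambda_j$, then $\lambda-e_i+e_j$ is a weight.
3. An involution $\theta$ with $\theta U\theta=U^{-T}$ maps $R_\lambda$ onto $R_{-\lambda}$, since it inverts diagonal matrices. The same holds for joint weights.
4. Every representation of $SL_2(\mathbb R)$ is a direct sum of symmetric powers of the standard one. Hence rotation through $\phi$ in the first two coordinates has the eigenvalues $e^{i(\lambda_1-\lambda_2)\phi}$ on $R$, where $\lambda$ runs over the weights.
5. If $h\in R_0$ is not fixed by the copy of $SL_2(\mathbb R)$ in coordinates $i,j$, then the Lie algebra element $e_ie_j^T$ maps $h$ to a nonzero vector of weight $e_i-e_j$. This follows from the decomposition in Property 4.
6. (Clifford [4].) The restriction of an irreducible representation of any group to a normal subgroup $\mathcal Z$ is completely reducible. The vectors fixed by $\mathcal Z$ form an invariant subspace. So either $\mathcal Z$ acts trivially, or the restriction has no trivial composition factor.
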